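# The Exact Redundancy Exponent of 1-Bit Gradient Coding with Stragglers

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper asks how much accuracy data redundancy can buy when workers transmit one bit per coordinate and straggle at random. With $n$ workers in dimension $w$, the normalized gradient error of the 1-bit gradient coding method of Li and Skoglund is at least of order $w/n$, however large the redundancy $D$ is. We determine two limits in high dimension. If each worker still sends one threshold comparison per coordinate of a nonnegative combination of its gradients, the best error over all placements, weights, thresholds and decoders is $\Theta(1/(nD))$. If arbitrary quantizers may follow a load-balanced linear gradient code, the best error is $e^{-ED}/n$ up to factors polynomial in $D$, where $E$ is given by an explicit dilogarithm equation. For straggling probability $0.1$, each replica is asymptotically worth about $3.3$ dB. The converse rests on a structural result: every such code contains $n/\mathrm{poly}(D)$ independent multiple description problems, however many samples there are and however the local datasets overlap.

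## I. INTRODUCTION

Gradient coding (GC) protects distributed learning against unresponsive workers, called stragglers, by storing each training sample at several workers [2]. With real-valued messages, the value of this redundancy is well understood. Suppose that each worker straggles with probability $p$ and each sample is stored $D$ times. Fractional repetition then loses an expected fraction $p^D$ of the data, and no placement loses less [3], [5]. In [4], a pair-wise balanced placement is combined with a simple fixed decoder. In [6], [7], redundancy is used to shorten the real-valued messages.

Much less is known when messages are measured in bits. In [1], Li and Skoglund propose 1-bit GC-DL, in which each worker applies a random sign quantizer to a weighted sum of its gradients. Their convergence bounds improve with $D$, but contain a term that redundancy does not reduce. In [8], the code and the bit allocation are optimized jointly for independent stochastic quantizers. In [9], a binary cyclic code is designed to be robust to compression. In [10], biased compressors are combined with error feedback. To our knowledge, the best possible dependence of the error on $D$ has not been determined for such schemes.

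When $D$ workers hold the same vector, their task is multiple description coding. The standard construction protects successive refinements by erasure codes of decreasing strength [11]. In [13], which extends the technique of [12], this construction is shown to be within $1.48$ bits per description of optimal. That gap is larger than our entire budget. Moreover, workers in GC generally hold different, overlapping sums, and only the total is wanted.

The contributions of this paper are the following.

1) We construct an unbiased scheme with $b$ bits per coordinate and error $D^{O(1)}e^{-ED}/n$, for an explicit $E=E(p,b)$. Like [1], it needs only private randomness.

2) We prove that no load-balanced linear gradient code has a better exponent or a better dependence on $n$, whatever quantizers, shared randomness and decoder are used. The same holds for arbitrary encoders if the ratio of samples to workers is subexponential in $D$.

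3) We prove that the optimal error is $\Theta(1/(nD))$ within the message format of [1]. An exponential gain therefore requires leaving that format.

Several ingredients come from earlier work. The layered construction follows [11], and balancing the layers against their outage probabilities is familiar from fading channels [14]. Lemma 3 applies the argument of [13], with noise levels chosen so that the gap vanishes. For a single source, the $1/D^2$ law of threshold quantization is known [15], [16]. What is new is the exponent and the two lower bounds for overlapping placements. These use Lewis' change of density [17], the barrier method of [18], and a weighted Cramér–Rao argument in the spirit of [19].

Section II sets up the problem, and Section III describes the scheme. Section IV contains the bounds, Section V evaluates the exponent, and Section VI concludes.

## II. PROBLEM MODEL

There are $m$ samples and $n$ workers. Sample $i$ is stored at a nonempty set $\mathcal W_i$ of $d_i$ workers, and $\mathcal S_j$ is the set of samples at worker $j$. We assume $\frac1m\sum_i d_i\le D$ for an integer $D$. As in [1], the gradients $\mathbf g_i\in\mathbb R^w$ of one iteration satisfy $\|\mathbf g_i\|^2\le C$, and workers straggle independently with probability $p\in(0,1)$. We write $q=1-p$, and $I_j$ is the indicator that worker $j$ responds.

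A **scheme** fixes the placement and, for each worker, a subspace $V_j\subseteq\mathbb R^m$ of coefficient vectors supported on $\mathcal S_j$. The message of worker $j$ has at most $bw$ bits. It is an arbitrary function of a random seed and of the sums $\sum_i a_i\mathbf g_i$, $\mathbf a\in V_j$, and is defined for all values of these sums. The decoder sees the seed, the straggler set and the received messages. It outputs an estimate $\hat{\mathbf g}$ of $\mathbf g=\sum_i\mathbf g_i$, which may be biased. The **error** of the scheme is

$$R=\sup_{\|\mathbf g_i\|^2\le C}\frac{\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2}{Cm^2}.\tag{1}$$

*Definition 1 (Regular):* Let $V=\mathrm{span}(\mathbf 1)+\sum_jV_j$ and $\kappa,\nu\ge1$. A scheme is $(\kappa,\nu)$-regular if $|\mathcal S_j|\le\kappa mD/n$ for all $j$ and $\dim V\le\nu n$.

If each worker quantizes one weighted sum, we can take $\nu=2$ for every $m$. Codes that split gradients into $s$ pieces, as in [6], allow $\nu=s+1$. Completely arbitrary encoders allow $\nu=\max\{1,m/n\}$.

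*Definition 2 (Sign-Based):* In a sign-based scheme, worker $j$ forms $\mathbf f_j=\sum_{i\in\mathcal S_j}a_{ji}\mathbf g_i$ with fixed weights $a_{ji}\ge0$. All workers may apply a common rotation determined by the seed. Each worker then sends an arbitrary $\zeta$-bit header and, for each coordinate, the result of one comparison with a threshold. The thresholds may depend on the seed and on that worker's header.

The method of [1] is sign-based. Its header is $\|\mathbf f_j\|$, held as a $\zeta$-bit number, and its thresholds are uniform on $[-\|\mathbf f_j\|,\|\mathbf f_j\|]$. By [1, eq. (35)], its variance is $q(w-q)\sum_j\|\mathbf f_j\|^2$, where $\sum_j\mathbf f_j=\mathbf g/q$. Taking all gradients equal and applying the Cauchy–Schwarz inequality gives

$$R\ge\frac{w-q}{qn}\quad\text{for every placement and every }D.\tag{2}$$

To define the exponent, let

$$J(x)=x\ln\frac xq+(1-x)\ln\frac{1-x}p\quad(0\le x\le q),\qquad J(x)=0\quad(x>q),$$

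$$\Phi(\alpha)=\int_0^\infty\frac{(\alpha-J(x))_+}{x^2}\,dx.$$

The function $J$ is convex and nonincreasing. As $\alpha$ goes from $0$ to $J(0)=\ln(1/p)$, $\Phi$ increases continuously from $0$ to $\infty$. The part $x\ge1$ of the integral shows that

$$\Phi(\alpha')\ge\Phi(\alpha)+\alpha'-\alpha\qquad(0\le\alpha\le\alpha').\tag{3}$$

*Definition 3 (Redundancy Exponent):* $E=E(p,b)$ is the solution of $\Phi(E)=b\ln4$.

Integrating by parts, we find that $E=J(x_*)$, where $x_*\in(0,q)$ solves

$$\frac12\ln^2\frac q{x_*}+\ln\frac1p\,\ln\frac q{x_*}+\mathrm{Li}_2(x_*)-\mathrm{Li}_2(q)=b\ln4\tag{4}$$

and $\mathrm{Li}_2(x)=\sum_{k\ge1}x^k/k^2$.

For $K\sim\mathrm{Bin}(D,q)$ and integers $0\le k\le D$, we will use

$$\frac{e^{-DJ(k/D)}}{D+1}\le\Pr(K\le k)\le e^{-DJ(k/D)}.\tag{5}$$

For $k\le qD$, these are the type-class and Chernoff bounds [20]. For $k>qD$, the lower bound follows from Markov's inequality.

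## III. THE PROPOSED METHOD

Assume that $D$ divides $n$, that $n/D$ divides $m$, and that $ED\ge10$. Put

$$\Lambda=\lfloor ED/\ln4\rfloor-3\ge4,\qquad s=\lceil\log_2(D+1)\rceil.$$

In the **data distribution stage**, we use fractional repetition [2]. The workers form $n/D$ groups of size $D$, the samples form $n/D$ equal parts, and each group stores one part.

In the **learning stage**, all workers in the group storing part $\mathcal P$ compute

$$\mathbf x=\frac n{mD}\sqrt{\frac wC}\sum_{i\in\mathcal P}\mathbf g_i,\qquad\|\mathbf x\|\le\sqrt w.\tag{6}$$

They encode it in three steps.

1) *Bit planes.* Write $\mathbf x=\sum_{\ell=4}^\Lambda\mathbf y_\ell+2^{4-\Lambda}\mathbf e$. Here $\mathbf y_4=\lfloor\mathbf x\rfloor$, the vectors $\mathbf y_\ell\in\{0,2^{4-\ell}\}^w$, $\ell\ge5$, hold the binary digits, and $\mathbf e\in[0,1)^w$. Since $\|\mathbf y_4\|_1\le2w$, a sign bit and a terminated unary word per coordinate describe $\mathbf y_4$ in $4w$ bits. These form planes $1,\dots,4$. Plane $\ell\ge5$ consists of the $w$ digits of $\mathbf y_\ell$.

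2) *Unequal protection.* For $\ell=1,\dots,\Lambda$, let

$$k_\ell=\min\{k\in\mathbb Z_{\ge0}:\ DJ(k/D)\le(\Lambda+1-\ell)\ln4\}.\tag{7}$$

Since $J(0)>E$ and $J(1)=0$, we have $1\le k_1\le\dots\le k_\Lambda\le D$. Plane $\ell$ is padded, cut into blocks of $k_\ell$ symbols of $\mathbb F_{2^s}$, and encoded by a $[D,k_\ell]$ Reed–Solomon code. Each worker sends its own symbol of every codeword.

3) *Residual.* The coordinates are divided evenly among the $D$ workers. The worker $j$ responsible for coordinate $c$ sends a private random bit $B_c$ with mean $e_c$. The decoder sets $\hat e_c=I_jB_c/q$.

If $K$ workers of the group respond, all planes with $k_\ell\le K$ are recovered. The decoder forms

$$\hat{\mathbf x}=\sum_{\ell=4}^\Lambda\frac{\mathbb 1\{K\ge k_\ell\}}{\Pr(K\ge k_\ell)}\,\mathbf y_\ell+2^{4-\Lambda}\hat{\mathbf e}.\tag{8}$$

It then undoes the scaling in (6) and sums over the groups.

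## IV. THEORETICAL ANALYSIS

### A. Error of the proposed method

*Theorem 1 (Achievability):* If $w\ge bD^2s$, the scheme of Section III is unbiased and $(1,1)$-regular, sends at most $bw$ bits per worker, and has

$$R\le\frac{2^{17}b^2D^3}{q}\cdot\frac{e^{-ED}}n.$$

*Proof:* Unbiasedness and regularity are immediate. Put $E'=E-(2\ln4)/D$, so that $(\Lambda+1)\ln4\le DE'$. By (7), $k_\ell\le Dx$ implies $\ell\ln4\le D(E'-J(x))$. Hence, by (3),

$$\sum_{\ell=1}^\Lambda\frac1{k_\ell}=\frac1D\int_0^\infty\frac{\#\{\ell:k_\ell\le Dx\}}{x^2}\,dx\le\frac{\Phi(E')}{\ln4}\le b-\frac2D.$$

In particular, $\Lambda\le bD-2$. The message length is at most

$$\sum_\ell\Big(\frac w{k_\ell}+s\Big)+\frac wD+1\le bw-\frac wD+bDs\le bw.$$

By (5) and the minimality of $k_\ell$, we have $\Pr(K<k_\ell)\le4^{\ell-\Lambda-1}\le1/4$. The coefficient of $\mathbf y_\ell$ in (8) thus has variance at most $\frac43\,4^{\ell-\Lambda-1}$. Also, $\|\mathbf y_\ell\|\le2^{5-\ell}\sqrt w$ and $\mathbb E\|\hat{\mathbf e}-\mathbf e\|^2\le w/q$. The triangle inequality in $L^2$ gives

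$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le\frac{4\Lambda^2}{3q}\,4^{4-\Lambda}w.$$

The groups have independent zero-mean errors, so $R$ is at most $D/(nw)$ times this bound. Finally, $\Lambda\le bD$ and $4^{4-\Lambda}\le4^8e^{-ED}$. ∎

### B. Lower bound for arbitrary quantizers

The converse needs three lemmas. The first permits Gaussian gradients. Put $\varepsilon_w=4\sqrt m\,e^{-2w/5}$.

*Lemma 1:* Let the gradients be random and independent of the seed and the stragglers, with marginals $\mathbf g_i\sim\mathcal N(\mathbf 0,\sigma_i^2\mathbf I_w)$, $\sigma_i^2\le C/(4w)$. If every decoder has mean squared error at least $Cm^2R_0$ on this input, then $R\ge R_0-\varepsilon_w$.

*Proof:* Projecting $\hat{\mathbf g}$ onto the ball of radius $m\sqrt C$ does not increase $R$. Since $\mathbb E\|\mathbf g_i\|^4\le C^2$, we then have $(\mathbb E\|\hat{\mathbf g}-\mathbf g\|^4)^{1/2}\le4Cm^2$. Some $\|\mathbf g_i\|^2$ exceeds $C$ with probability at most

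$$m\Pr(\chi^2_w>4w)\le m(4e^{-3})^{w/2}\le me^{-4w/5}.$$

By the Cauchy–Schwarz inequality, this event contributes at most $Cm^2\varepsilon_w$ to the mean squared error. Its complement contributes at most $Cm^2R$. ∎

A natural hard input puts independent gradients on samples that have no worker in common. However, there are at most $n$ such samples, so the resulting bound vanishes as $m$ grows. The next lemma removes this obstacle. It shows that bounded gradients, spread over all samples, can exactly imitate such a sparse input amplified by $m/(n\,\mathrm{poly}(D))$.

*Lemma 2:* For every $(\kappa,\nu)$-regular scheme, there are a set $\mathcal T$ of at least $n/(4\kappa D^3)$ samples and real numbers $H_{ic}$, $1\le i\le m$, $c\in\mathcal T$, such that:

(a) the sets $\mathcal W_c$, $c\in\mathcal T$, are pairwise disjoint and have size at most $D$;

(b) $\sum_{c\in\mathcal T}H_{ic}^2\le1$ for every $i$;

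(c) $\sum_ia_iH_{ic}=Aa_c$ for all $\mathbf a\in V$ and $c\in\mathcal T$, where $A=m/(\sqrt{32}\,D\nu n)$.

*Proof:* The proof is in Appendix A. ∎

*Lemma 3:* Let $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_w)$, and let $M_1,\dots,M_D$ be functions of $\mathbf X$ with at most $2^{bw}$ values each. If they are erased independently with probability $p$, every estimate of $\mathbf X$ has mean squared error at least $wp\,e^{-ED}/(15D^4)$.

*Proof:* The proof is in Appendix B. ∎

*Theorem 2 (Converse):* Every $(\kappa,\nu)$-regular scheme satisfies

$$R\ge\frac p{2^{13}\kappa\nu^2D^9}\cdot\frac{e^{-ED}}n-\varepsilon_w.$$

*Proof:* Take $\mathcal T$ and $H$ from Lemma 2. Let $\mathbf X_c$, $c\in\mathcal T$, be independent standard Gaussian vectors, and set

$$\mathbf g_i=\sigma\sum_{c\in\mathcal T}H_{ic}\mathbf X_c,\qquad\sigma^2=\frac C{4w}.$$

By (b), Lemma 1 applies. By (c),

$$\sum_ia_i\mathbf g_i=\sigma A\sum_{c\in\mathcal T}a_c\mathbf X_c\qquad(\mathbf a\in V).$$

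In particular, $\mathbf g=\sigma A\sum_c\mathbf X_c$.

Fix the seed. By (a), the message of a worker in $\mathcal W_c$ is a function of $\mathbf X_c$ alone, and the messages of workers outside these sets are constant. The vectors $\mathbf X_c$ therefore remain independent given the decoder's observations, so their conditional variances add. Applying Lemma 3 to each of them, with empty messages added if $d_c<D$, we may take

$$R_0=\frac{\sigma^2A^2}{Cm^2}\cdot\frac n{4\kappa D^3}\cdot\frac{wp\,e^{-ED}}{15D^4}=\frac{p\,e^{-ED}}{7680\,\kappa\nu^2D^9n}.\qquad∎$$

*Corollary 1 (Exact Exponent):* Fix $p$ and $b$, and let $R^*$ be the infimum of $R$ over $(\kappa,\nu)$-regular schemes. Let $D\to\infty$ with $\kappa\nu=e^{o(D)}$. Let $n,m,w$ vary arbitrarily, subject to the divisibility conditions of Section III and $w\ge bD^2s+3\ln(mn)$. Then

$$-\frac1D\ln(nR^*)\longrightarrow E(p,b).$$

*Proof:* Here $\varepsilon_w\le4e^{-2bD^2/5}/n$, so the claim follows from Theorems 1 and 2. ∎

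In [1], equal redundancies $d_i$ are recommended because they minimize an upper bound. Corollary 1 supplies a converse: unequal redundancies cannot improve the exponent of regular schemes.

### C. Sign-based schemes

This subsection makes no assumption on the loads. We first treat one coordinate.

*Lemma 4:* Fix a placement and weights $a_{ji}\ge0$ supported on it. There are jointly Gaussian scalars $g_1,\dots,g_m$, each of mean $0$ and variance $2$, with the following property. For all thresholds $\tau_j$ and every function $\hat\mu$ of the $n$ bits $\mathbb 1\{\sum_ia_{ji}g_i\ge\tau_j\}$,

$$\Pr\Big(\Big|\hat\mu-\frac1m\sum_ig_i\Big|<\eta\Big)\le\frac14,\qquad\eta=\frac1{\sqrt{640\,nD}}.$$

*Proof:* The proof is in Appendix C. ∎

*Theorem 3 (Optimal Error of Sign-Based Schemes):* If $w\ge6n\zeta$, every sign-based scheme satisfies

$$R\ge\frac{2^{-14}}{nD}-\varepsilon_w.$$

Conversely, if $D\ge2$ divides $n$ and $n/D$ divides $m$, some unbiased sign-based scheme without headers has $R\le522/(q^2nD)$.

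*Proof of the lower bound:* Draw the $w$ coordinates independently as in Lemma 4, and scale them by $\sigma=\sqrt{C/(8w)}$. Fix the seed and the straggler set. The input is rotation invariant, so we may work in the rotated coordinates. Call a coordinate *good* if its error is below $m\sigma\eta$.

For a tuple $h$ of $n$ headers, let $N_h$ be the number of good coordinates when the decoder is fed $h$ and the comparison bits for the thresholds specified by $h$. For fixed $h$, the coordinates are independent given all these bits. The conditional probability that coordinate $k$ is good is at most

$$P_k=\sup_z\Pr\big(|(\mathbf g)_k-z|<m\sigma\eta\ \big|\ \text{bits of coordinate }k\big).$$

The $P_k$ are independent, and $\mathbb EP_k\le1/4$ by Lemma 4. Thus $\mathbb E2^{N_h}\le(5/4)^w$.

The actual number $N$ of good coordinates equals $N_h$ for some $h$. Therefore

$$2^{\mathbb EN}\le\sum_h\mathbb E2^{N_h}\le2^{n\zeta}(5/4)^w,$$

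which gives $\mathbb EN\le w/2$. Lemma 1 now applies with $R_0=\eta^2/16\ge2^{-14}/(nD)$.

*Proof of the upper bound:* Use fractional repetition, and apply a uniformly random rotation to the vectors (6). Each resulting coordinate $x$ has $\mathbb Ex^4\le3$. Draw all thresholds independently, from the seed, with density $\pi(\tau)=\frac12(1+|\tau|)^{-2}$. Split each group into halves of sizes $D_1=\lfloor D/2\rfloor$ and $D_2=D-D_1$.

Condition on the rotation. The bits received from the first half show which of their thresholds lie between $0$ and $x$. Let $x_0$ be the closest of these to $x$, or $0$ if there is none. Then $\Pr(|x-x_0|>u)\le e^{-qD_1\pi(x)u}$, so $\mathbb E|x-x_0|\le1/(qD_1\pi(x))$. Summing over the second half, put

$$\hat x=x_0+\frac1{qD_2}\sum_jI_j\,\frac{\mathbb 1\{\tau_j\le x\}-\mathbb 1\{\tau_j\le x_0\}}{\pi(\tau_j)}.$$

Given $x_0$, this has mean $x$ and variance at most $|x-x_0|/(qD_2\pi(x))$. Its mean squared error is thus at most $4(1+|x|)^4/(q^2D_1D_2)$. The groups have independent zero-mean errors given the rotation. Since $\mathbb E(1+|x|)^4\le29$ and $D_1D_2\ge2D^2/9$, we obtain $R\le(D/n)\cdot522/(q^2D^2)$. ∎

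### D. Consequences for learning

Suppose that $\hat L$ is smooth with constant $S$ in the sense of [1, Definition 2], and let $\Delta_0$ be the initial optimality gap. Run $\boldsymbol\beta_{t+1}=\boldsymbol\beta_t-\gamma\hat{\mathbf g}_t$ with an unbiased scheme and $\gamma\le1/(2S)$. Each step lowers the expected loss by at least $\frac\gamma2\mathbb E\|\nabla\hat L(\boldsymbol\beta_t)\|^2-S\gamma^2Cm^2R$. Summing over $T$ steps with $\gamma=\min\{1/(2S),\sqrt{\Delta_0/(SCm^2RT)}\}$ gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\hat L(\boldsymbol\beta_t)\|^2\le\frac{4S\Delta_0}T+4\sqrt{\frac{S\Delta_0Cm^2R}T}.$$

With Theorem 1, the second term is free of $w$ and exponentially small in $D$.

The lower bounds also carry over to a learning problem. Take $\hat L(\boldsymbol\beta)=\sum_i\langle\mathbf g_i,\boldsymbol\beta\rangle+\frac\lambda2\|\boldsymbol\beta\|^2$, where the gradient of the regularizer is added after decoding. Use fresh seeds and the rates $\gamma_t=1/(\lambda t)$ of [1]. Then $\boldsymbol\beta_{T+1}=-\frac1{\lambda T}\sum_{t=1}^T\hat{\mathbf g}_t$. The worst-case value of $\mathbb E\|\boldsymbol\beta_{T+1}-\boldsymbol\beta^*\|^2$ is therefore at least $Cm^2R/(\lambda^2T)$, with equality for unbiased schemes.

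## V. NUMERICAL RESULTS

Table I lists values of $E$ obtained from (4), together with two natural guesses.

A single erasure code per group, decodable from $xD$ workers, gives the one-layer exponent $\max_x\min\{J(x),bx\ln4\}$. This is strictly below $E$, because $\Phi(J(x))<J(x)/x$ on $(0,q)$.

Counting only the received bits gives the cut-set exponent $\min_x\{J(x)+bx\ln4\}=-\ln(p+q4^{-b})$. This is strictly above $E$, because $\Phi(E)>(E-J(x))/x$ on $(0,q)$.

TABLE I. Exponents in nats per replica

| $p$ | $b$ | One layer | $E(p,b)$ | Cut-set | $\ln(1/p)$ |
|---|---|---|---|---|---|
| 0.1 | 1 | 0.62 | **0.77** | 1.12 | 2.30 |
| 0.1 | 2 | 0.93 | **1.20** | 1.86 | 2.30 |
| 0.5 | 1 | 0.24 | **0.31** | 0.47 | 0.69 |

The first row uses the default straggling probability of the experiments in [1]. By (2) and Theorem 3, that method and all other sign-based schemes have exponent zero in high dimension.

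## VI. CONCLUSIONS

Redundancy $D$ can reduce the error of sign-based GC by a factor of order $D$, and no more. With arbitrary quantizers and the same number of bits, the optimal error of regular schemes is $e^{-ED}/n$ up to factors polynomial in $D$, $\kappa$ and $\nu$.

The polynomial factors in Theorems 1 and 2 do not match, and the constants have not been optimized. The lower bounds concern encoders without memory, as in [1], so they do not cover error feedback [10]. For arbitrary encoders, Theorem 2 determines the exponent only when $m/n$ is subexponential in $D$.

## APPENDIX A

Let $r=\dim V$. Since $\mathbf 1\in V$, no coordinate vanishes on all of $V$. Lewis' theorem for subspaces of $\ell_1^m$ [17] then gives nonzero vectors $\mathbf z_1,\dots,\mathbf z_m\in\mathbb R^r$ such that, with $\omega_i=\|\mathbf z_i\|$ and $\mathbf u_i=\mathbf z_i/\omega_i$,

$$V=\{(\langle\mathbf z_i,\boldsymbol\theta\rangle)_{i=1}^m:\boldsymbol\theta\in\mathbb R^r\},\qquad\sum_i\omega_i\mathbf u_i\mathbf u_i^\top=\mathbf I.\tag{9}$$

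Taking traces gives $\sum_i\omega_i=r$. Moreover,

$$a_i=\langle\mathbf z_i,\boldsymbol\theta\rangle\text{ for all }i\quad\Longrightarrow\quad\sum_ia_i\mathbf u_i=\boldsymbol\theta.\tag{10}$$

Put $\bar r=\nu n\ge r$. The $d_i$ are positive integers with average at most $D$, so at least $m/D$ of them are at most $D$. By Markov's inequality, the set

$$\mathcal G=\{i:\ d_i\le D,\ \omega_i\le2D\bar r/m\}$$

has at least $m/(2D)$ elements.

We select $N=\lceil n/(4\kappa D^3)\rceil\le\bar r$ samples from $\mathcal G$, one at a time. Call a sample of $\mathcal G$ *available* if it shares no worker with a selected sample. Each selection excludes at most $\kappa D^2m/n$ samples. Hence at least $m/(4D)$ samples are available before each of the $N$ selections. With $\mathbf v_i=2A\mathbf z_i$, the average over the available samples satisfies

$$\operatorname{avg}\ \mathbf v_i\mathbf v_i^\top\preceq4A^2\cdot\frac{4D}m\cdot\frac{2D\bar r}m\,\mathbf I=\frac{\mathbf I}{\bar r}.\tag{11}$$

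Let $\mathbf B$ be the sum of $\mathbf v_c\mathbf v_c^\top$ over the samples selected so far. Following [18], we maintain a number $\xi$ such that

$$\mathbf B\prec\xi\mathbf I,\qquad\operatorname{tr}(\xi\mathbf I-\mathbf B)^{-1}\le\bar r/2.\tag{12}$$

Initially $\mathbf B=\mathbf 0$ and $\xi=2$. Given (12), put

$$\xi'=\xi+2/\bar r,\qquad\mathbf G=(\xi'\mathbf I-\mathbf B)^{-1},\qquad\delta=\operatorname{tr}(\xi\mathbf I-\mathbf B)^{-1}-\operatorname{tr}\mathbf G.$$

Diagonalizing $\mathbf B$ shows that $\delta\ge(2/\bar r)\operatorname{tr}\mathbf G^2$. By (11), the vector $\mathbf v$ of some available sample satisfies

$$\mathbf v^\top\mathbf G\mathbf v+\frac{\mathbf v^\top\mathbf G^2\mathbf v}\delta\le\frac1{\bar r}\Big(\operatorname{tr}\mathbf G+\frac{\operatorname{tr}\mathbf G^2}\delta\Big)\le1.$$

Select this sample. As $\mathbf v\ne\mathbf 0$, we have $\mathbf v^\top\mathbf G\mathbf v<1$, so $\mathbf B+\mathbf v\mathbf v^\top\prec\xi'\mathbf I$. The Sherman–Morrison formula gives

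$$\operatorname{tr}(\xi'\mathbf I-\mathbf B-\mathbf v\mathbf v^\top)^{-1}=\operatorname{tr}\mathbf G+\frac{\mathbf v^\top\mathbf G^2\mathbf v}{1-\mathbf v^\top\mathbf G\mathbf v}\le\operatorname{tr}\mathbf G+\delta.$$

Thus (12) is preserved with $\xi'$ in place of $\xi$.

After $N$ steps, the selected set $\mathcal T$ satisfies (a), and $\mathbf B\preceq4\mathbf I$. Define $H_{ic}=\frac12\langle\mathbf u_i,\mathbf v_c\rangle$. Then $\sum_cH_{ic}^2=\frac14\mathbf u_i^\top\mathbf B\mathbf u_i\le1$, which is (b). By (10), $\sum_ia_iH_{ic}=\frac12\langle\boldsymbol\theta,\mathbf v_c\rangle=Aa_c$, which is (c).

## APPENDIX B

Let $w\delta_k$ be the minimum mean squared error (mmse) of $\mathbf X$ given $M_{\mathcal A}=(M_j)_{j\in\mathcal A}$, averaged over the sets $\mathcal A$ of size $k$. Then $1=\delta_0\ge\dots\ge\delta_D>0$. We must bound $\Delta=\mathbb E\delta_K$ from below, where $K\sim\mathrm{Bin}(D,q)$.

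Let $\mathbf Y_\gamma=\sqrt\gamma\,\mathbf X+\mathbf Z$, with $\mathbf Z$ an independent standard Gaussian vector. Measuring information in nats, define

$$h_k(\gamma)=\frac1k\operatorname*{avg}_{|\mathcal A|=k}H(M_{\mathcal A}\mid\mathbf Y_\gamma).$$

Han's inequality [20], applied conditionally, states that $h_k(\gamma)\ge h_{k+1}(\gamma)$. For any $0=\gamma_0\le\dots\le\gamma_D$, it follows that

$$bw\ln2\ge h_1(0)\ge\sum_{k=1}^D\big[h_k(\gamma_{k-1})-h_k(\gamma_k)\big].\tag{13}$$

Since $M_{\mathcal A}$ is a function of $\mathbf X$,

$$H(M_{\mathcal A}\mid\mathbf Y_\gamma)=H(M_{\mathcal A})-\frac w2\ln(1+\gamma)+I(\mathbf X;\mathbf Y_\gamma\mid M_{\mathcal A}).$$

By the I-MMSE identity [21], the derivative of the last term in $\gamma$ is $\frac12\mathrm{mmse}(\mathbf X\mid\mathbf Y_\gamma,M_{\mathcal A})$, which is at most $\frac12\mathrm{mmse}(\mathbf X\mid M_{\mathcal A})$. With $s_k=\ln(1+\gamma_k)$, inequality (13) therefore yields

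$$b\ln4\ge\sum_{k=1}^D\frac{s_k-s_{k-1}-\gamma_k\delta_k}k.$$

Choose $s_k=\big(\ln\frac1{D\delta_k}\big)_+$. This sequence is nondecreasing, $s_0=0$, and $\gamma_k\delta_k\le1/D$. Writing $k(x)=\min\{\lfloor Dx\rfloor,D\}$, we obtain

$$\frac1D\int_0^\infty\frac{s_{k(x)}}{x^2}\,dx=\sum_{k=1}^D\frac{s_k-s_{k-1}}k\le b\ln4+\frac{1+\ln D}D.\tag{14}$$

Next, $\Delta\ge\delta_k\Pr(K\le k)$, so (5) gives

$$s_k\ge\ln\frac1{D(D+1)\Delta}-DJ(k/D).\tag{15}$$

The binary entropy of $x$ is at most $x\ln(e/x)$. Hence $J(0)-J(x)\le x\ln\frac e{px}$ for $0<x\le q$. This extends to $x\le1$, because the right side is increasing. By convexity,

$$DJ(k(x)/D)-DJ(x)\le D\big[J(0)-J(1/D)\big]\le\ln(eD/p).\tag{16}$$

Define $\alpha$ by $D\alpha=\ln\frac p{eD^2(D+1)\Delta}$. By (15) and (16), $s_{k(x)}\ge D(\alpha-J(x))_+$. Then (14) gives $\Phi(\alpha)\le\Phi(E)+(1+\ln D)/D$, and (3) gives $D\alpha\le DE+1+\ln D$. Therefore

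$$\Delta\ge\frac{p\,e^{-ED}}{e^2D^3(D+1)}\ge\frac{p\,e^{-ED}}{15D^4}.$$

## APPENDIX C

Discard the workers whose weights are all zero, and rescale the other weights and thresholds so that $\sum_ia_{ji}=1$. Apply (9) to the span of $\mathbf 1$ and the weight vectors, whose dimension is $r\le n+1$. Write $a_{ji}=\langle\mathbf z_i,\boldsymbol\theta_j\rangle$ and $1/m=\langle\mathbf z_i,\boldsymbol\theta_0\rangle$.

Let $(\Gamma_0,\boldsymbol\Gamma)$ be standard Gaussian in $\mathbb R^{1+r}$, and set $g_i=\Gamma_0+\langle\mathbf u_i,\boldsymbol\Gamma\rangle$. By (10),

$$f_j:=\sum_ia_{ji}g_i=\Gamma_0+\langle\boldsymbol\theta_j,\boldsymbol\Gamma\rangle,\qquad\mu:=\frac1m\sum_ig_i=\Gamma_0+\langle\boldsymbol\theta_0,\boldsymbol\Gamma\rangle.$$

We construct a vector field that increases $\mu$ without crossing any threshold. Put $\epsilon=1/(8D)$ and

$$\phi_j=1-e^{-|f_j-\tau_j|/\epsilon},\qquad v_i=\prod_{j\in\mathcal W_i}\phi_j,\qquad\bar v=\frac1m\sum_iv_i,\qquad\mathbf F=\sum_iv_i\mathbf z_i.$$

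Each $f_j$ is Gaussian with variance at least $1$, so its density is below $1/2$. Hence

$$\mathbb E(1-\phi_j)\le\epsilon,\qquad\mathbb E(1-\bar v)\le D\epsilon=1/8.\tag{17}$$

For fixed $\Gamma_0$, the field $\mathbf F$ is a bounded Lipschitz function of $\boldsymbol\Gamma$, and $\langle\boldsymbol\theta_0,\mathbf F\rangle=\bar v$. On the hyperplane $f_j=\tau_j$, we have $v_i=0$ for all $i\in\mathcal S_j$, and so $\langle\boldsymbol\theta_j,\mathbf F\rangle=\sum_ia_{ji}v_i=0$. Thus $\mathbf F$ is tangent to the boundary of each cell of this hyperplane arrangement. The estimate $\hat\mu$ is constant on each cell.

Let $\chi$ denote clipping to $[-\eta,\eta]$, and let $Q=\langle\boldsymbol\Gamma,\mathbf F\rangle-\operatorname{div}\mathbf F$. Gaussian integration by parts on each cell has no boundary term, so

$$\mathbb E\big[\bar v\,\mathbb 1\{|\mu-\hat\mu|<\eta\}\big]=\mathbb E\big[\chi(\mu-\hat\mu)\,Q\big]\le\eta\sqrt{\mathbb EQ^2}.\tag{18}$$

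The Gaussian divergence identity [22, Sec. 1.3] states that

$$\mathbb EQ^2=\mathbb E\|\mathbf F\|^2+\mathbb E\operatorname{tr}\big[(\nabla\mathbf F)^2\big].$$

For a unit vector $\boldsymbol\theta$, the Cauchy–Schwarz inequality and (9) give $\sum_i|\langle\mathbf z_i,\boldsymbol\theta\rangle|\le\sqrt r$. Hence $\|\mathbf F\|^2\le n+1$.

For the second term, regard $v_i$ as a function of $f_1,\dots,f_n$. The chain rule gives, almost everywhere,

$$\operatorname{tr}\big[(\nabla\mathbf F)^2\big]=\sum_{j,k}T_{jk}T_{kj},\qquad T_{kj}=\sum_ia_{ki}\frac{\partial v_i}{\partial f_j}.$$

We have $|\partial v_i/\partial f_k|\le(1-\phi_k)/\epsilon$. We also have

$$\sum_j\Big|\frac{\partial v_i}{\partial f_j}\Big|=\frac1\epsilon\sum_{j\in\mathcal W_i}(1-\phi_j)\prod_{j'\in\mathcal W_i\setminus\{j\}}\phi_{j'}\le\frac1\epsilon,$$

because the last sum is the probability that exactly one of several independent events occurs. Each worker's weights form a probability vector, so $|T_{jk}|\le(1-\phi_k)/\epsilon$ and $\sum_j|T_{kj}|\le1/\epsilon$. The trace is therefore at most $\sum_k(1-\phi_k)/\epsilon^2$, whose mean is at most $8nD$ by (17).

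It follows that $\mathbb EQ^2\le10nD$. Combining (17) and (18),

$$\Pr(|\mu-\hat\mu|<\eta)\le\frac18+\eta\sqrt{10nD}=\frac14.$$
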